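\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Hk}{\mathcal{H}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\Sp}{\mathcal{S}}

\begin{document}

\title{\Large Low-Rank Regressors and Multidimensional Interactive Fixed-Effects:\\ Every Rational Rate Occurs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper finds the minimax rate for the slope on a low-rank regressor, such as a group-level treatment, in multidimensional panels with $N$ observations and $L$ bounded interactive fixed-effects. The slope is identified if and only if the tensor rank of the regressor exceeds $2L$. It is estimable at the parametric rate if and only if the border rank exceeds $2L$. In two dimensions these conditions coincide. In three dimensions they do not, and the minimax rates that occur are exactly $N^{-\gamma}$ for the rational numbers $\gamma\in[0,1/2]$. An additive regressor with one interactive term has rate $N^{-1/6}$, and for binary treatments $\gamma$ can be positive but exponentially small in $\sqrt{L}$. One least squares estimator attains the rate in every case.
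\end{abstract}

{\small\textbf{\textit{Keywords---}} Interactive fixed-effects; low-rank regressors; border rank; minimax rates}

\section{Introduction}

Many regressors in multidimensional data are assembled from characteristics of the separate dimensions. Take sales recorded by product $i$, store $j$ and period $t$. A tax may be the sum of a product rate, a local rate and a rate set for the period. A promotion may begin once a product-specific delay and then a store-specific delay have elapsed. Neither regressor has any idiosyncratic variation, and both may be related to unobserved tastes.

Suppose those tastes enter as interactive fixed-effects,
\begin{align}\label{eqn:intro}
Y_{ijt}=X_{ijt}\beta+\sum_{\ell=1}^L\varphi^{(1)}_{i\ell}\varphi^{(2)}_{j\ell}\varphi^{(3)}_{t\ell}+\varepsilon_{ijt}.
\end{align}
\citet{Freeman} estimates $\beta$ at the rate $N^{-1/2}$, where $N$ is the number of cells, by a weighted-within transformation that isolates the idiosyncratic part of $X$. He observes that low-rank approximation of tensors is ill-posed, and his estimator avoids that problem. This paper asks whether the ill-posedness can ever affect what is learnable about $\beta$ itself. For regressors like the two above, it determines the rate of convergence.

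There are three contributions. The first is the minimax rate for every regressor of fixed low rank, together with an estimator that attains it. The rate is governed by how large $2L$ outer products must be for their sum to approximate $X$. The second is the value of this rate for polynomials in an additive index, which share their structure with staggered rollouts. For degree $q<2L$ and at least $2L+1$ dimensions it is $N^{-q/(4L+2)}$. The third, which is the main result, is a complete list of possible rates. Two-dimensional panels admit only the exponents $0$ and $1/2$. Three-dimensional panels admit every rational exponent in between, and no others.

The simplest case shows the mechanism. Let $X_{ijt}=u_i+v_j+w_t$ and $L=1$. For any $\delta$,
\begin{align}\label{eqn:chord}
\begin{split}
&(1+\delta u_i)(1+\delta v_j)(1+\delta w_t)-(1-\delta u_i)(1-\delta v_j)(1-\delta w_t)\\
&\qquad=2\delta X_{ijt}+2\delta^3u_iv_jw_t .
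\end{split}
\end{align}
Both products on the left are admissible fixed-effects, and both are strong factors. Exchanging them offsets a change of $2\delta$ in the slope up to a remainder of order $\delta^3$, which is lost in the noise when $\delta^3\lesssim N^{-1/2}$. Hence no estimator converges uniformly faster than $N^{-1/6}$. In two dimensions the remainder is absent and $\beta$ is not identified. In three dimensions $N^{-1/6}$ turns out to be attainable. At the size of the beer panel in \citet{Freeman}, $N=237{,}600$, these orders are $N^{-1/2}\approx0.002$ and $N^{-1/6}\approx0.13$.

The closest econometric work concerns low-rank regressors in two dimensions. \citet{Bai}, \citet{MW17} and \citet{Higgins} obtain standard rates under conditions that separate such regressors from the true factors and loadings. \citet{AWZ} give inference that is uniform over factor strength, and \citet{Bordino} study linear functionals of low-rank multilayer panels under staggered adoption. Rates slower than $N^{-1/2}$ are familiar when identification fails to first order \citep{Sargan}, and in finite mixtures \citep{HK}, where the lower bounds also rest on matching moments. The passage from minimax risk to a modulus of continuity follows the approach of \citet{DL}. The link between slope estimation and border rank, and the rates found here, appear to be new.

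The technical part of the paper belongs to the literature on border rank. \citet{dSL} show that tensors of bounded rank do not form a closed set, and their basic example is the additive regressor above. \citet{KDS} show that the approximating terms must then diverge. \citet{BLR} and \citet{LL} study orders of approximation in bilinear algorithms. \citet{Shitov} and \citet{SS}, following \citet{Hastad}, encode polynomial systems in exact rank decompositions. The statistical problem needs something different, namely the optimal trade-off between accuracy and divergence over all real approximate decompositions. The main result obtains it for tensors built from algebraic curves, which are used much as in the multiplication algorithms of \citet{CC}. The genus of the curve then appears in the minimax rate.

Section~\ref{sect:model} sets out the model, Section~\ref{sect:est} states the estimator and the rates, Section~\ref{sect:disc} discusses them, and Section~\ref{sect:conc} concludes. Proofs are in the appendix.

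\section{Model}\label{sect:model}

The data are tensors $Y,X\in\mathbb{R}^{N_1\times\dots\times N_d}$, with $N=\prod_nN_n$, that satisfy
\begin{align}\label{eqn:model}
Y=X\beta+\A+\varepsilon,\qquad \A=\sum_{\ell=1}^L\varphi^{(1)}_\ell\circ\dots\circ\varphi^{(d)}_\ell ,
\end{align}
where $\beta\in\mathbb{R}$ and $\circ$ denotes the outer product. The analysis is conditional on $X$ and $\A$, so their relation is unrestricted. Terms of $\A$ may be zero, which makes $L$ a known upper bound. The slope is called identified if no two admissible pairs $(\beta,\A)$ with different slopes give $Y$ the same mean.

\subsection{Notation and preliminaries}

Write $\norm{\cdot}_F$ for the Frobenius norm, $\norm{\cdot}$ for the spectral or Euclidean norm, and $T_{(n)}$ for the flattening of $T$ with dimension $n$ as rows. The tensor $T\times(P_1,\dots,P_d)$ results from applying the matrix $P_n$ along each dimension $n$, and is called a \emph{restriction} of $T$. Two tensors are \emph{equivalent} if each is a restriction of the other, where dimensions of length one are ignored. The notation $a\asymp b$ means that $a/b$ lies between two positive constants.

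All tensors are real. The rank of $T$ is the least number of outer products that sum to $T$. Its border rank is the least $r$ such that $T$ is a limit of tensors of rank at most $r$. Border rank lies between the rank of any flattening and the rank, so the two notions agree for matrices.

Let $\Cs_r(M)$ be the compact set of sums of $r$ outer products, each of Frobenius norm at most $M$, and define
\begin{align*}
\Delta_r(T,M)=\min_{D\in\Cs_r(M)}\norm{T-D}_F .
\end{align*}
Restriction maps outer products to outer products. Hence, for $\delta\neq0$ and $K\geq\prod_n\norm{P_n}$,
\begin{align}\label{eqn:scaling}
\begin{split}
\Delta_r(\delta T,M)&=|\delta|\,\Delta_r(T,M/|\delta|),\\
\Delta_r\big(T\times(P_1,\dots,P_d),KM\big)&\leq K\Delta_r(T,M).
\end{split}
\end{align}

\begin{lemma}[Divergence exponent]\label{lem:exp}
If $T$ has rank greater than $r$, there is a rational number $\theta_r(T)\geq0$ such that
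\begin{align*}
\Delta_r(T,M)\asymp\min\{1,M^{-\theta_r(T)}\}\qquad\text{for all }M>0.
\end{align*}
Otherwise set $\theta_r(T)=\infty$. Then $\theta_r(T)=0$ if and only if $T$ has border rank greater than $r$. If $\widetilde T$ is a restriction of $T$, then $\theta_r(\widetilde T)\geq\theta_r(T)$.
\end{lemma}

In particular, equivalent tensors have the same exponent.

\section{Estimation}\label{sect:est}

Section~\ref{sect:between} reduces the statistical problem to the exponent $\theta_{2L}$. Section~\ref{sect:index} computes the exponent for the regressors in the introduction, and Section~\ref{sect:all} finds all of its possible values.

\subsection{Weighted-between estimator}\label{sect:between}

\begin{assumption}[Low-rank regressor]\label{ass:X}
$X=\Q\times(U^{(1)},\dots,U^{(d)})$ for a fixed nonzero core $\Q\in\mathbb{R}^{R_1\times\dots\times R_d}$ and known $N_n\times R_n$ matrices $U^{(n)}$. The eigenvalues of each $U^{(n)\prime}U^{(n)}/N_n$ lie in $[1/\kappa,\kappa]$.
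\end{assumption}

\begin{assumption}[Bounded interactive terms]\label{ass:A}
$\A\in\Cs_L(B\sqrt N)$.
\end{assumption}

\begin{assumption}[Weakly dependent noise]\label{ass:e}
${\rm vec}(\varepsilon)$ has mean zero, and its covariance matrix has spectral norm at most $\sigma^2$, where $\sigma>0$.
\end{assumption}

Assumption~\ref{ass:X} holds, for example, when each dimension splits into finitely many groups with non-vanishing shares and $X$ depends only on group membership. Then $U^{(n)}$ holds the group dummies and $\Q$ is the treatment schedule. Assumption~\ref{ass:A} holds when the components $\varphi^{(n)}_\ell$ have bounded mean squares. Assumption~\ref{ass:e} permits heteroskedasticity and weak correlation along every dimension. The relative sizes of the $N_n$ are not restricted.

A weighted-within transformation with the linear kernel in $U^{(n)}$ would annihilate $X$. The estimator here keeps the weighted means instead. Let the columns of $V^{(n)}$ be an orthonormal basis for the column space of $U^{(n)}$, and for any tensor $T$ of the size of $Y$ let
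\begin{align*}
\bar T=N^{-1/2}\,T\times(V^{(1)\prime},\dots,V^{(d)\prime}).
\end{align*}
This tensor has $R=\prod_nR_n$ entries. With group dummies they can be taken to be the group means, weighted by the square roots of the group shares. The weighted-between estimator $\widehat\beta$ is the smallest minimiser of
\begin{align}\label{eqn:est}
b\mapsto\Delta_L(\bar Y-\bar Xb,B).
\end{align}
This least squares problem is not convex, but its size does not grow with $N$.

Let $\mathcal{R}_N$ be the minimax root mean squared error for $\beta$, where the worst case is over $\beta\in\mathbb{R}$ and all $\A$ and noise distributions allowed by Assumptions~\ref{ass:A}--\ref{ass:e}.

\begin{theorem}[Minimax rate]\label{thm:rate}
Let Assumptions~\ref{ass:X}--\ref{ass:e} hold with $B\geq\sigma/\sqrt N$. Then
\begin{align*}
\mathcal{R}_N\asymp B^{1-2\gamma}\left(\frac{\sigma^2}{N}\right)^{\gamma},\qquad \gamma=\frac{1}{2\big(1+\theta_{2L}(\Q)\big)},
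\end{align*}
with constants that depend only on $\Q$, $L$ and $\kappa$. The upper bound is attained by $\widehat\beta$, and the lower bound holds for i.i.d.\ normal noise. In particular:
\begin{enumerate}[(i).]
\item If the border rank of $\Q$ exceeds $2L$, then $\gamma=1/2$.
\item If the rank of $\Q$ is at most $2L$, then $\gamma=0$ and $\beta$ is not identified.
\item Otherwise $\beta$ is identified, and $\gamma$ is a rational number in $(0,1/2)$.
\end{enumerate}
\end{theorem}

Case (iii) is empty when $d=2$, or when $X$ varies over at most two dimensions. It also has a feature that is unusual for fixed-effects models: the risk increases with the size $B$ of the effects. Without a bound on that size the slope is still identified, but the minimax risk is infinite for every $N$.

\subsection{Index regressors}\label{sect:index}

Call $X$ an \emph{index regressor of degree} $q\geq1$ if its core has entries
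\begin{align*}
\Q_{a_1\dots a_d}=c_{a_1+\dots+a_d},\qquad a_n\in\{0,\dots,q\},
\end{align*}
where $c_q\neq0$ and $c_j=0$ for $j>q$. There are two leading examples.

The first is $X_{i_1\dots i_d}=f(z^{(1)}_{i_1}+\dots+z^{(d)}_{i_d})$ for a polynomial $f$ of degree $q$. Here $U^{(n)}_{ia}=(z^{(n)}_i)^a/a!$ and $c_j=f^{(j)}(0)$.

The second is the staggered rollout $X_{ijt}=1\{u_i+v_j\leq w_t\}$, where the delays $u_i,v_j$ and the phase $w_t$ take values in $\{0,\dots,q\}$. Here the groups are $(a_1,a_2,a_3)=(u_i,v_j,q-w_t)$.

\begin{theorem}[Rates for index regressors]\label{thm:index}
Let $d\geq3$ and let $X$ be an index regressor of degree $q$. If $2L\leq q$ then $\gamma=1/2$, and if $2L>(d-1)q$ then $\gamma=0$. If $q<2L\leq(d-1)q$, then
\begin{align*}
0<\gamma\leq\frac{q}{4L+2},
\end{align*}
with equality on the right whenever $d\geq2L+1$ or $q=2L-1$.
\end{theorem}

A two-dimensional rollout needs $2L+1$ phases for identification. Theorem~\ref{thm:index} shows that the three-dimensional rollout needs only $L+1$, but that it still needs $2L+1$ for the parametric rate. With exactly $2L$ phases the rates for $L=1,2,3$ are $N^{-1/6}$, $N^{-3/10}$ and $N^{-5/14}$. For an additive regressor, $\beta$ is identified exactly when $d\geq2L+1$, and the rate is then $N^{-1/(4L+2)}$.

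\begin{corollary}[One interactive term]\label{cor:one}
If $L=1$, then $\gamma\in\{0,1/6,1/2\}$ for every $d$ and every core. The value $1/6$ occurs if and only if $\Q$ is equivalent to the core of an index regressor of degree one in at least three dimensions.
\end{corollary}

For $L=1$ the effects have multilinear rank at most $(1,\dots,1)$, and best approximations by such tensors always exist. A well-posed model for $\A$ therefore gives no protection. What matters is whether the set of \emph{differences} of two effects is closed.

\subsection{The set of attainable rates}\label{sect:all}

\begin{theorem}[Every rational rate occurs]\label{thm:all}
Fix $d\geq3$. As $L$ and $\Q$ vary, the set of values taken by $\gamma$ is exactly the set of rational numbers in $[0,1/2]$.
\end{theorem}

The proof starts from a real algebraic curve of odd genus $g$ that lies inside a space of matrices and consists of rank-one matrices. The slices of $\Q$ span a hyperplane that meets the curve with multiplicity $q+g+1$ at one point, and transversally elsewhere. Any good approximation must place $q+1$ of its terms near the multiple point. If those terms lie within $h$ of that point, they must have size of order at least $h^{-q}$, and if they reach that far the error is of order at least $h^{g+1}$. This gives
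\begin{align*}
\gamma=\frac{q}{2(q+g+1)} .
\end{align*}

These cores have real entries. A second, elementary construction shows that very slow rates already arise for treatment indicators.

\begin{theorem}[Binary treatments]\label{thm:binary}
Let $d=3$, and consider cores with entries in $\{0,1\}$.
\begin{enumerate}[(i).]
\item Every rational $\gamma\in(0,1/4)$ occurs for some $L$ and some such core with only three groups in one of the dimensions.
\item For every $m\geq1$, the value $\gamma=1/(2^{m+1}+2)$ occurs for some such core and some $L\leq(2m+1)(m+2)$.
\end{enumerate}
\end{theorem}

In part (ii), halving the bound in Theorem~\ref{thm:rate} requires multiplying $N$ by a factor that is doubly exponential in $m$. A proof of identification by tensor rank therefore says little on its own about precision.

\section{Discussion and Implementation}\label{sect:disc}

\subsection{Matrix methods}

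A method that flattens the data along dimension $n$ uses only that $\A_{(n)}$ has rank at most $L$. By Theorem~\ref{thm:rate} with $d=2$, this identifies $\beta$ only if $X_{(n)}$ has rank above $2L$. In case (iii) no flattening does, so the non-singularity condition for the preliminary step of \citet{Freeman} fails with $L$ true and $L$ fitted factors.

The tensor structure can also deliver the parametric rate when every flattening fails. Among $m\times m\times m$ cores, those of border rank at most $2L$ form a semialgebraic set of dimension at most $2L(3m-2)$. Hence almost every core has $\gamma=1/2$ whenever $2L<m^3/(3m-2)$, whereas a flattening requires $2L<m$. Fractional rates come from special designs, and the additive and staggered designs are among them.

\subsection{Strong factors}

The rates above are worst cases over $\A$, and faster estimation may be possible at particular values of $\A$. The worst cases need not involve weak or collinear factors.

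\begin{corollary}[Strong factors]\label{cor:strong}
Let $d=3$ and fix $B$ and $\sigma$. For every $L$ there is a core whose minimax rate is $N^{-1/6}$, and remains so when the eigenvalues of each $L\times L$ matrix $\varphi^{(n)\prime}\varphi^{(n)}/N_n$ are required to exceed a sufficiently small positive constant.
\end{corollary}

\subsection{Confidence sets and additive effects}

Neither $\widehat\beta$ nor the following confidence set requires the analyst to know $\gamma$.

\begin{corollary}[Confidence set]\label{cor:cs}
Under the conditions of Theorem~\ref{thm:rate}, the set of $b$ at which \eqref{eqn:est} is at most $\sqrt{R\sigma^2/(\alpha N)}$ contains $\beta$ with probability at least $1-\alpha$. Its diameter is always at most $C_\alpha\mathcal{R}_N$. Any set with uniform coverage $1-\alpha$ has, at some parameter value, diameter at least $c\mathcal{R}_N$ with probability at least $0.6-2\alpha$.
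\end{corollary}

Unrestricted additive effects, such as $a_{ij}+b_{it}+c_{jt}$, can be added to \eqref{eqn:model}. Theorem~\ref{thm:rate} then holds with $X$ replaced by its ordinary within transform $\dot X$, provided $\dot X$ satisfies Assumption~\ref{ass:X} with columns of $U^{(n)}$ that sum to zero. The reason is that $X-\dot X$ is itself an additive effect, and $T\mapsto\bar T$ then removes all additive effects.

\section{Conclusion}\label{sect:conc}

For a low-rank regressor, tensor rank decides whether the slope is identified and border rank decides whether it is estimable at the parametric rate. Between the two, the minimax rate is set by the speed at which low-rank approximations diverge, and three dimensions are enough to produce any rational exponent.

Two questions are not settled here. Theorem~\ref{thm:index} only bounds $\gamma$ in its intermediate range when $d\leq2L$ and $q<2L-1$. Theorem~\ref{thm:binary} does not say whether binary three-dimensional regressors reach every rational exponent in $[1/4,1/2)$.

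\appendix
\renewcommand{\thelemma}{A.\arabic{lemma}}
\setcounter{lemma}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\section{Appendix: Proofs}

Positive constants $c,C$ may change from line to line. They depend only on the fixed tensor under study, the number of terms, and $\kappa$.

A tensor is also read as a multilinear form $T(f_1,\dots,f_d)$, so that $|T(f_1,\dots,f_d)|\leq\norm{T}_F\prod_n\norm{f_n}$. Identify polynomials of degree at most $q$ with their coefficient vectors, write $[z^j]f$ for the coefficient of $z^j$ in $f$, and define
\begin{align*}
\Hk_{d,q}(f_1,\dots,f_d)=[z^q](f_1\cdots f_d).
\end{align*}
This tensor has entries $1\{a_1+\dots+a_d=q\}$. The slices of a three-dimensional tensor are the matrices obtained by fixing its third index. Lemmas~\ref{lem:rank}--\ref{lem:slices} are proved in Section~\ref{sect:supp}.

\subsection{Proofs of the main results}

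\begin{proof}[\bf Proof of Lemma~\ref{lem:exp}]
Let $T$ have rank above $r$. The function $M\mapsto\Delta_r(T,M)$ is positive by compactness, non-increasing, and at most $\norm{T}_F$. It is semialgebraic by the Tarski--Seidenberg theorem. A positive semialgebraic function of one variable equals $cM^{-\theta}(1+o(1))$ as $M\to\infty$, for some $c>0$ and rational $\theta$; see \citet{vdDM}. Monotonicity gives $\theta\geq0$ and extends the two-sided bound to all $M>0$. The limit of the function is the distance from $T$ to the tensors of rank at most $r$, which is positive exactly when the border rank exceeds $r$. The last claim follows from \eqref{eqn:scaling}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:rate}]
Write $\theta=\theta_{2L}(\Q)$, $\nu=\sigma/\sqrt N$ and $\psi(\delta)=\Delta_{2L}(\delta\bar X,B)$. The tensor $\bar X$ is obtained from $\Q$ by the square matrices $V^{(n)\prime}U^{(n)}/\sqrt{N_n}$, whose singular values lie in $[\kappa^{-1/2},\kappa^{1/2}]$. If $\theta<\infty$, then \eqref{eqn:scaling} and Lemma~\ref{lem:exp} give
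\begin{align*}
\psi(\delta)\asymp|\delta|\min\{1,(|\delta|/B)^\theta\}.
\end{align*}
If $\theta=\infty$, then $\psi(\delta)=0$ for $|\delta|\leq cB$, and $\psi(\delta)\geq|\delta|\,\|\bar X\|_F-2LB$. In both cases,
\begin{align}\label{eqn:mod}
\psi(\delta)\leq t\ \Longrightarrow\ |\delta|\leq C\big(t+B^{1-2\gamma}t^{2\gamma}\big),
\end{align}
and $\psi(\delta_0)\leq\nu$ for $\delta_0=cB^{1-2\gamma}\nu^{2\gamma}$ with $c$ small.

\emph{Upper bound.} The transformed model is $\bar Y=\bar X\beta+\bar\A+\bar\varepsilon$, where $\bar\A\in\Cs_L(B)$ and $\mathbb{E}\norm{\bar\varepsilon}_F^2\leq R\nu^2$. The criterion \eqref{eqn:est} is continuous and coercive, so $\widehat\beta$ exists. The criterion is at most $\norm{\bar\varepsilon}_F$ at $\beta$, and hence also at $\widehat\beta$. Since $\Cs_L(B)-\Cs_L(B)=\Cs_{2L}(B)$, the triangle inequality gives $\psi(\widehat\beta-\beta)\leq2\norm{\bar\varepsilon}_F$. By \eqref{eqn:mod} and Jensen's inequality, the root mean squared error is at most $C(\nu+B^{1-2\gamma}\nu^{2\gamma})$. The second term dominates because $\nu\leq B$.

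\emph{Lower bound.} Choose $D_0,D_1\in\Cs_L(B)$ with $\|\delta_0\bar X+D_1-D_0\|_F\leq\nu$, and set $\A_k=\sqrt N\,D_k\times(V^{(1)},\dots,V^{(d)})$. Both satisfy Assumption~\ref{ass:A}. The means of $Y$ under $(0,\A_0)$ and $(\delta_0,\A_1)$ are at most $\sigma$ apart in Frobenius norm. With i.i.d.\ $\mathcal{N}(0,\sigma^2)$ noise, the total variation distance between the two laws is at most $\mathbb{P}(|\mathcal{N}(0,1)|\leq1/2)<0.4$. Any estimator therefore errs by at least $\delta_0/2$ with probability at least $0.3$ under one of them.

Finally, $\beta$ is identified exactly when $\psi(\delta)>0$ for all $\delta\neq0$, that is, when $\theta<\infty$. Parts (i)--(iii) now follow from Lemma~\ref{lem:exp}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:index}]
As a multilinear form, the core is $[z^q](f_0f_1\cdots f_d)$ with $f_0=\sum_{j\leq q}c_jz^{q-j}$. Multiplication by $f_0$ is invertible modulo $z^{q+1}$ because $c_q\neq0$. So $\Q$ is equivalent to $\Hk_{d,q}$. Each flattening of $\Hk_{d,q}$ has rank $q+1$, which settles the case $2L\leq q$. By Lemma~\ref{lem:rank}, $\gamma=0$ exactly when $2L>(d-1)q$.

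Let $r=2L>q$. Lemma~\ref{lem:nodes} gives $1+\theta_r\geq(r+1)/q$, with equality if $d\geq r+1$. This is the stated bound and the first case of equality.

Suppose instead that $r=q+1$. Fix $a_n=0$ for $n>3$, keep $a_3\in\{0,1\}$, and reverse the order of $a_2$. The two resulting slices are the $r\times r$ identity and the shift matrix, whose $q$th power is nonzero. Lemma~\ref{lem:pencil} gives $\theta_r\leq2/q$, which is the second case of equality.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:one}]
The first part of the argument is known; see \citet{dSL} for $d=3$. Suppose $0<\gamma<1/2$. Then $\Q=\lim_k(D_k-\widetilde D_k)$ for outer products $D_k,\widetilde D_k$, and $s_k=\norm{D_k}_F\to\infty$ because $\Q$ has rank above two. Along a subsequence, $D_k/s_k$ and $\widetilde D_k/s_k$ converge to the same nonzero tensor $a_1\circ\dots\circ a_d$. Nonzero outer products form a smooth submanifold, so the limit $\Q$ of rescaled chords is a tangent vector there:
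\begin{align*}
\Q=\sum_{n=1}^da_1\circ\dots\circ a_{n-1}\circ b_n\circ a_{n+1}\circ\dots\circ a_d .
\end{align*}
Let $d_0$ be the number of $n$ for which $a_n$ and $b_n$ are linearly independent. It is positive because $\Q$ has rank above one. The other summands are multiples of $a_1\circ\dots\circ a_d$ and can be absorbed into one of these $d_0$ summands. Thus $\Q$ is equivalent to $\Hk_{d_0,1}$, and $d_0\geq3$ because the rank exceeds two. For every $d_0\geq3$, Theorem~\ref{thm:index} gives $\gamma=1/6$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:all}]
Theorem~\ref{thm:rate} shows that only rational values in $[0,1/2]$ occur, and that both endpoints do. Dimensions of length one can be appended to a core, so let $d=3$. Every positive rational number equals $(g+1)/q$ for some odd $g\geq1$ and some $q\geq1$. It suffices to find an even $r$ and a core with $\theta_r(\Q)=(g+1)/q$.

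Two published results are used. Let $\mathcal{L}_1,\mathcal{L}_2$ be line bundles of degree at least $2g+2$ on a smooth irreducible complex projective curve of genus $g$. Let $V_1$, $V_2$ and $V$ be the spaces of sections of $\mathcal{L}_1$, $\mathcal{L}_2$ and $\mathcal{L}_1\otimes\mathcal{L}_2$.
\begin{enumerate}[(a).]
\item Multiplication $V_1\otimes V_2\to V$ is onto \citep{Mumford}. Hence the dual space $V^*$ is a linear subspace of the space of matrices $V_1^*\otimes V_2^*$.
\item Embed the curve in the projective space of lines in $V^*$ by evaluation. Its homogeneous ideal is generated by the $2\times2$ minors of these matrices \citep{EKS}.
\end{enumerate}

\emph{Step 1: the core.} Take a real curve of genus $g$ with infinitely many real points, such as the smooth projective model of $v^2=u^{2g+1}+1$. Choose a real point $y_0$ that is not a Weierstrass point, so that $h^0(gy_0)=1$. Choose $t\geq4g+4$ such that $r=t+q+1$ is even, and choose further distinct real points $y_1,\dots,y_t$. With $p=q+g+1$, define the divisor
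\begin{align*}
G=py_0+y_1+\dots+y_t,\qquad\deg G=r+g .
\end{align*}
Split $G$ into two effective divisors of degree at least $2g+2$, and let $\mathcal{L}_1,\mathcal{L}_2$ be their line bundles. Everything is defined over the reals, and from now on $V_1,V_2,V$ denote real sections. By Riemann--Roch, $\dim V=r+1$. Let $F\in V$ have divisor $G$. Regard $F$ as a linear function on $V^*$, and let $\Sp\subset V^*$ be its kernel. Let $\Q$ be a tensor whose $r$ slices are a basis of $\Sp$.

Let $\lambda_i\in V^*$ be evaluation at $y_i$, scaled to unit norm. Let $\Sigma_i$ be the smooth manifold of rank-one matrices whose inner product with $\lambda_i$ equals one. Near $y_i$, evaluation traces a smooth embedded arc in $\Sigma_i$. By (b), and the same statement differentiated at $\lambda_i$:
\begin{enumerate}[(a).,start=3]
\item The rank-one matrices in $\Sp$ are the nonzero multiples of $\lambda_0,\dots,\lambda_t$.
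\item A tangent vector to $\Sigma_i$ at $\lambda_i$ that lies in $V^*$ is tangent to the arc.
\end{enumerate}
Write the arc in $\Sigma_0$ as $\lambda(x)$, with $\lambda(0)=\lambda_0$. Since $F$ vanishes to order $p$ at $y_0$, the local parameter $x$ and the sign of $F$ can be chosen so that $F(\lambda(x))=x^p$.

The sections annihilated by the $r$ matrices
\begin{align}\label{eqn:basis}
\lambda(0),\ \lambda^{(1)}(0),\ \dots,\ \lambda^{(q)}(0),\ \lambda_1,\ \dots,\ \lambda_t
\end{align}
are those that vanish on $(q+1)y_0+y_1+\dots+y_t$. They form a space of dimension $h^0(gy_0)=1$, which is spanned by $F$. So \eqref{eqn:basis} is a basis of $\Sp$.

\emph{Step 2: $\theta_r\geq(g+1)/q$.} For $j\leq q$, consider the divided difference of $\lambda(\cdot)$ at $0,h,\dots,jh$. It is a combination of $\lambda(0),\dots,\lambda(qh)$ with coefficients $O(h^{-q})$, and it converges to $\lambda^{(j)}(0)/j!$ as $h\to0$. It lies in $V^*$, and $F$ takes a value $O(h^{p-j})$ on it. Its distance from $\Sp$ is therefore $O(h^{g+1})$.

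The projections of these divided differences on $\Sp$, together with $\lambda_1,\dots,\lambda_t$, converge to a basis of $\Sp$. So every slice of $\Q$ is within $O(h^{g+1})$ of a combination, with coefficients $O(h^{-q})$, of the $r$ rank-one matrices $\lambda(0),\dots,\lambda(qh),\lambda_1,\dots,\lambda_t$. Hence $\Delta_r(\Q,Ch^{-q})\leq Ch^{g+1}$.

\emph{Step 3: any approximation has $q+1$ terms near $\lambda_0$.} Let $D=\sum_{l\leq r}P_l\circ w_l$, with rank-one matrices $P_l$ of unit norm and $\norm{w_l}\leq M$. Suppose $\norm{\Q-D}_F\leq\rho$ for a small $\rho>0$. Extend $F$ linearly to all matrices, and let $\Psi$ be a linear map on matrices with kernel $V^*$. Then $\Phi=(\Psi,F)$ has kernel $\Sp$.

By Lemma~\ref{lem:slices}, the $P_l$ are linearly independent, and the orthogonal projection $\widetilde\Pi$ on their span is within $C\rho$ of the projection on $\Sp$. So $\widetilde\Phi=(\widetilde\Psi,\widetilde F)=\Phi(I-\widetilde\Pi)$ satisfies
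\begin{align*}
\|\widetilde\Phi-\Phi\|\leq C\rho,\qquad\widetilde\Phi(P_l)=0\quad\text{for all }l .
\end{align*}
By (c) and compactness, once $\rho$ is small each $P_l$ has a multiple in a prescribed neighbourhood of some $\lambda_i$ in $\Sigma_i$.

For $i\geq1$ the section $F$ has a simple zero at $y_i$. By (d), the differential of $\Phi$ on $\Sigma_i$ is then injective at $\lambda_i$. So, for small $\rho$, $\widetilde\Phi$ is injective on a neighbourhood of $\lambda_i$ that does not depend on $D$, and at most one $P_l$ belongs to that neighbourhood. This leaves at least $r-t=q+1$ terms near $\lambda_0$.

\emph{Step 4: $\theta_r\leq(g+1)/q$.} Let $s=\dim\Sigma_0$. By (d), the differential of $\Psi$ on $\Sigma_0$ has rank $s-1$ at $\lambda_0$. Select $s-1$ components $\Psi_0$ of $\Psi$ with independent differentials, and let $\widetilde\Psi_0$ be the same components of $\widetilde\Psi$. Extend $x$ smoothly from the arc to $\Sigma_0$, so that $(x,\Psi_0)$ are local coordinates.

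By the implicit function theorem, the zeros of $\widetilde\Psi_0$ in a fixed neighbourhood of $\lambda_0$ form an arc $\widetilde\lambda(x)$. This arc is jointly smooth in $x$ and $\widetilde\Psi_0$, and equals $\lambda(x)$ when $\widetilde\Psi_0=\Psi_0$. Hence the function
\begin{align*}
x\mapsto\widetilde F(\widetilde\lambda(x))-x^p
\end{align*}
and its first $q$ derivatives are bounded by $C\rho$.

By Step 3, $q+1$ of the $P_l$ are proportional to $\widetilde\lambda(x_0),\dots,\widetilde\lambda(x_q)$ for distinct real $x_l$, and $\widetilde F(\widetilde\lambda(x_l))=0$. The divided difference of $x^p$ at $x_0,\dots,x_q$ is therefore at most $C\rho$. By the Hermite--Genocchi formula it equals
\begin{align*}
\binom pq\,\mathbb{E}\Big(\sum_{l=0}^q\omega_lx_l\Big)^{g+1},
\end{align*}
where $\omega$ is uniform on the simplex. Since $g+1$ is even, this form is positive definite in $(x_0,\dots,x_q)$, a fact due to \citet{Hunter}. So $h=\max_l|x_l|$ satisfies $h^{g+1}\leq C\rho$.

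Choose a unit vector $\mu\in\mathbb{R}^{q+1}$ with $\sum_l\mu_lx_l^j=0$ for $j=0,\dots,q-1$. Taylor's theorem gives $\|\sum_l\mu_l\widetilde\lambda(x_l)\|_F\leq Ch^q$. Every matrix in $\Sigma_0$ has norm at least one, so Lemma~\ref{lem:slices} bounds the same quantity below by $c/M$. Therefore $\rho\geq cM^{-(g+1)/q}$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:binary}]
The construction encodes a system of equations in the span of the slices, in the manner of \citet{Hastad} and \citet{Shitov}.

\emph{Step 1: two systems.} The unknowns are $z_0,\dots,z_p$ and $t_1,\dots,t_m$, and an index $a$ with $0<a<p$ is marked.
\begin{enumerate}[(I).]
\item Take $m=1$, any $a$ and $p$, and the equations $z_i=t_1z_{i-1}$ for $1\leq i\leq p$. Set $\vartheta=p/a$.
\item Take $p=m+1$, $a=1$, and the equations $z_j=t_jz_0$ and $z_{j+1}=t_jz_j$ for $1\leq j\leq m$. Set $\vartheta=2^m$.
\end{enumerate}
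For $h\in(0,1)$, each system has a solution in $[0,1]$ with $z_0=1$, $z_a=h$ and $z_p=h^\vartheta$. It is given by $t_1=h^{1/a}$ in (I), and by $t_j=h^{2^{j-1}}$ in (II).

Conversely, suppose that all $|z_i|\leq1$, that $|z_p|\leq\rho\leq1$, and that each equation involving $t_j$ holds up to an error of $(3+|t_j|)\rho$. Then
\begin{align}\label{eqn:loj}
|z_a|\leq C\rho^{1/\vartheta}.
\end{align}
In (I), if $|t_1|\geq1$, this follows from $|z_{i-1}|\leq|z_i|+4\rho$. If $|t_1|<1$, then $|z_i-t_1^iz_0|\leq4i\rho$, and $|t_1^az_0|\leq|t_1^pz_0|^{a/p}\leq C\rho^{a/p}$. In (II), if $|t_j|\geq1$, then $z_j^2\leq|z_j|\leq|z_{j+1}|+4\rho$. If $|t_j|<1$, then $z_j^2\leq|t_jz_j|+4\rho\leq|z_{j+1}|+8\rho$. Downward induction on $j$ gives \eqref{eqn:loj}.

\emph{Step 2: the core.} The slices have $m+2$ columns, named $\mathsf z,0,1,\dots,m$. Each equation $e$, say $z_k=t_jz_i$, contributes a row $e^-$ with label $i$ and a row $e^+$ with label $k$. Write $j(e)=j$. There is one further row $\star$, with label $a$. Let $Z_i$ have ones in column $\mathsf z$ in the rows with label $i$, and zeros elsewhere. The slices are:
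\begin{itemize}
\item $Z_i$ for each $i\notin\{a,p\}$;
\item the indicator of $\{e^-,e^+\}\times\{0,j(e)\}$, for each equation $e$;
\item the indicator of each single position outside column $\mathsf z$, except for $(\star,0)$ and the positions $(e^+,0)$ and $(e^-,j(e))$;
\item the matrix $Z_\star$, equal to $Z_a$ plus the indicator of $(\star,0)$.
\end{itemize}
If their number is odd, add a new row and a slice with a single one in that row. Let $r=2L$ be the final number. The slices are binary and linearly independent, and all except $Z_\star$ have rank one. Apart from any added row, their span $\Sp$ consists of the matrices $P$ such that
\begin{align}\label{eqn:span}
\begin{split}
&\text{column $\mathsf z$ depends only on the row label, and is zero for label $p$},\\
&P_{\star,\mathsf z}=P_{\star,0},\qquad P_{e^+,0}=P_{e^-,j(e)}\quad\text{for all }e.
\end{split}
\end{align}

\emph{Step 3: $\theta_r\geq\vartheta$.} Take the exact solution from Step 1. Let $u$ equal $z_i$ in the rows with label $i$, and zero in any added row. Let $v=(1,1,t_1,\dots,t_m)'$. By \eqref{eqn:span}, $uv'-h^\vartheta Z_p$ lies in $\Sp$. Its coordinates in the basis of slices are bounded, and they equal $1$ on $Z_0$ and $h$ on $Z_\star$.

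So $Z_\star$ is a combination, with coefficients $O(1/h)$, of $uv'$, of $Z_0+h^\vartheta Z_p$, and of the other $r-2$ slices. All $r$ of these matrices have rank one, the second because it has a single nonzero column. Replacing the slice $Z_0$ by $Z_0+h^\vartheta Z_p$ therefore shows that $\Delta_r(\Q,C/h)\leq Ch^\vartheta$.

\emph{Step 4: $\theta_r\leq\vartheta$.} Let $P=uv'$ have unit norm and satisfy each equality in \eqref{eqn:span} up to $\rho\leq1$. The claim is that $|P_{\star,\mathsf z}|\leq C\rho^{1/\vartheta}$. This is clear if $|P_{\star,\mathsf z}|\leq2\rho$. Otherwise $v_0/v_{\mathsf z}\in[1/2,3/2]$. Set $t_j=v_j/v_0$, and let $z_i$ be the entry in column $\mathsf z$ of any one row with label $i$. For each equation,
\begin{align*}
\big|P_{e^+,\mathsf z}-t_{j(e)}P_{e^-,\mathsf z}\big|=\Big|\frac{v_{\mathsf z}}{v_0}\Big|\,\big|P_{e^+,0}-P_{e^-,j(e)}\big|\leq2\rho .
\end{align*}
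So the conditions for \eqref{eqn:loj} hold, and the claim follows.

Now let $D=\sum_lP_l\circ w_l\in\Cs_r(M)$ be within a small $\rho$ of $\Q$. By Lemma~\ref{lem:slices}, each unit-norm $P_l$ is within $C\rho$ of $\Sp$, so the claim applies to it. Comparing the entry $(\star,\mathsf z)$ of the slice $Z_\star$ gives $1-\rho\leq CM\rho^{1/\vartheta}$, that is, $\rho\geq cM^{-\vartheta}$.

Hence $\gamma=1/(2+2\vartheta)$. System (I) has three columns and allows any rational $\vartheta>1$, which proves part (i). In system (II) the slices have at most $(4m+2)(m+2)$ entries. This bounds $r=2L$ and proves part (ii).
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:strong}]
Let $\Q$ be block diagonal with $L$ copies of $\Hk_{3,1}$, and let $e_{\ell0},e_{\ell1}$ be the basis vectors of block $\ell$. Sum corresponding slices over the blocks, and exchange the two columns within each block. This gives the $2L\times2L$ identity and a nonzero nilpotent matrix. Lemma~\ref{lem:pencil} gives $\theta_{2L}\leq2$, so the risk is at most of order $N^{-1/6}$.

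For the lower bound, let $\A^\pm$ have components $\varphi^{(n)}_\ell=c_0U^{(n)}(e_{\ell0}\pm\delta e_{\ell1})$, with $\delta\leq1$ and $c_0>0$ small enough for Assumption~\ref{ass:A}. The eigenvalues of $\varphi^{(n)\prime}\varphi^{(n)}/N_n$ are at least $c_0^2/\kappa$. As in \eqref{eqn:chord}, $\|\A^+-\A^--2c_0^3\delta X\|_F=O(\delta^3\sqrt N)$. The two-point argument for Theorem~\ref{thm:rate} applies with $\delta$ a small multiple of $N^{-1/6}$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:cs}]
Let $\tau=\sqrt{R\sigma^2/(\alpha N)}$. By Markov's inequality, $\norm{\bar\varepsilon}_F\leq\tau$ with probability at least $1-\alpha$, and on that event the set contains $\beta$. Any two members $b_1,b_2$ satisfy $\psi(b_1-b_2)\leq2\tau$, so \eqref{eqn:mod} bounds the diameter. For the last claim, take the two laws in the proof of Theorem~\ref{thm:rate}. Under the first, a uniformly valid set misses $0$ with probability at most $\alpha$, and misses $\delta_0$ with probability at most $\alpha+0.4$.
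\end{proof}

\subsection{Supplementary results}\label{sect:supp}

The first lemma is known; see \citet{GL} for complex tensors. A proof is included because the real case is needed.

\begin{lemma}[Rank of the index tensor]\label{lem:rank}
$\Hk_{d,q}$ has rank $(d-1)q+1$.
\end{lemma}

\begin{proof}
The product $f_1\cdots f_{d-1}$ has degree at most $(d-1)q$. Lagrange interpolation of this product at $(d-1)q+1$ real points gives a decomposition of that length.

For the lower bound, let $d\geq2$ and take any decomposition. Its factors in dimension $d$ span $\mathbb{R}^{q+1}$, because that flattening has full row rank. Choose a basis among them. The dual basis contains a polynomial $f$ with $f(0)\neq0$. Setting $f_d=f$ removes at least $q$ terms. It leaves a tensor equivalent to $\Hk_{d-1,q}$, since $f$ is invertible modulo $z^{q+1}$. Induction down to $\Hk_{1,q}\neq0$ completes the proof.
\end{proof}

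\begin{lemma}[Exponent of the index tensor]\label{lem:nodes}
If $r>q$, then $\theta_r(\Hk_{d,q})\geq(r+1-q)/q$, with equality if $d\geq r+1$.
\end{lemma}

\begin{proof}
Take a polynomial $\pi_0$ of degree $r$ with distinct real roots $x_1,\dots,x_r$. Its $q$th derivative has a real root, so after a translation $[z^q]\pi_0=0$. Choose weights with $\sum_l\mu_lf(x_l)=[z^q]f$ for all $f$ of degree below $r$. The identity also holds for $\pi_0$, and hence for all $f$ of degree at most $r$. With $v(x)=(1,x,\dots,x^q)'$, the tensor
\begin{align*}
h^{-q}\sum_{l=1}^r\mu_l\,v(hx_l)\circ\dots\circ v(hx_l)
\end{align*}
agrees with $\Hk_{d,q}$ in all entries with $a_1+\dots+a_d\leq r$. Its other entries are $O(h^{r+1-q})$, and its terms have norm $O(h^{-q})$. This proves the inequality.

Now let $d\geq r+1$ and $k=r-q$. By restriction, it suffices to bound the exponent of the form $H=[z^q](f_1\cdots f_{r+1})$, where $f_1,\dots,f_r$ have degree at most one and $f_{r+1}$ has degree at most $q$. Suppose $\norm{H-D}_F\leq\rho$ for some $\rho>0$, where
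\begin{align*}
D=\sum_{l=1}^r\binom{\alpha_{l1}}{x_{l1}}\circ\dots\circ\binom{\alpha_{lr}}{x_{lr}}\circ w_l,\qquad\alpha_{ln}^2+x_{ln}^2=1,\quad\norm{w_l}\leq M .
\end{align*}
The form $H$ is symmetric in its first $r$ arguments. So the terms and dimensions can be reordered to make $|x_{ln}|\leq|x_{jj}|$ whenever $l,n\geq j$. Put $\xi_j=|x_{jj}|$, so that $\xi_1\geq\dots\geq\xi_r$, and put $g_j(z)=\alpha_{jj}z-x_{jj}$. The coefficient vector of $g_j$ has unit norm and is orthogonal to factor $j$ of term $j$. For $l>j$, its inner product with factor $j$ of term $l$ is at most $2\xi_j$ in absolute value.

\emph{Step 1: $\xi_k^{k+1}\leq C_1\rho$ for a constant $C_1\geq2$.} Let $\pi=g_1\cdots g_r$. Since $D(g_1,\dots,g_r,z^i)=0$ for $0\leq i\leq q$,
\begin{align}\label{eqn:coef}
\big|[z^j]\pi\big|\leq\rho\qquad\text{for }0\leq j\leq q .
\end{align}
If the claim fails, there is a sequence of such configurations with $h=\xi_k>0$ and $\rho/h^{k+1}\to0$. Along a subsequence the $g_j$ converge, and by \eqref{eqn:coef} the product of their limits is divisible by $z^{q+1}$. So the $q+1$ smallest values $\xi_k,\dots,\xi_r$ tend to zero, and $|\alpha_{jj}|\to1$ for $j\geq k$. Define
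\begin{align*}
\widetilde\pi(y)=\prod_{j<k}\frac{g_j(hy)}{\xi_j}\ \prod_{j\geq k}\frac{g_j(hy)}{h}.
\end{align*}
Each factor has coefficients bounded by one, so along a further subsequence the factors converge. Let $\pi_\infty$ be the product of their limits. The first $k$ limits have constant term $\pm1$, and the last $q+1$ have slope $\pm1$. Thus $\pi_\infty$ has only real roots, has degree at least $q+1$, and vanishes at zero to order at most $q$.

The denominators in $\widetilde\pi$ multiply to at least $h^r$. By \eqref{eqn:coef}, the coefficients of $y^{q-1}$ and $y^q$ in $\widetilde\pi$ are at most $\rho/h^{k+1}$ in absolute value. So the $(q-1)$th derivative of $\pi_\infty$ has a multiple root at zero. By Rolle's theorem, if a nonconstant polynomial has only real roots, then so does its derivative, and every multiple root of the derivative is a root of the polynomial. Applying this $q-1$ times shows that $\pi_\infty$ vanishes at zero to order at least $q+1$, a contradiction.

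\emph{Step 2.} Now set $h=(C_1\rho)^{1/(k+1)}$. If $h>1$, then $\rho>1/C_1$. Otherwise let $s$ be the number of $j$ with $\xi_j>h$. By Step 1, $s<k$, so $\Xi=\prod_{j\leq s}\xi_j\geq h^{k+1}\geq2\rho$.

Evaluate both forms at $f_j=g_j$ for $j\leq s$, at $f_j=z$ for $s<j\leq s+q$, and at $f_j=1$ otherwise. Then $|H|=\Xi$. The first $s$ terms of $D$ vanish, and each other term is at most $2^s\Xi h^qM$ in absolute value. Hence $\Xi\leq\rho+r2^s\Xi h^qM$, which gives $h^qM\geq c$. Therefore $\rho\geq c\min\{1,M^{-(k+1)/q}\}$, as required.
\end{proof}

\begin{lemma}[Nilpotent pencils]\label{lem:pencil}
Let $T$ have two $r\times r$ slices, $I$ and $J$, where $J$ is nilpotent and $J^q\neq0$ for some $q\geq1$. Then $\theta_r(T)\leq2/q$.
\end{lemma}

\begin{proof}
Let $D\in\Cs_r(M)$ be within a small $\rho$ of $T$. Write its slices as $S_k=\sum_{l\leq r}c_{lk}u_lv_l'$ for $k=0,1$, with unit vectors $u_l,v_l$ and $|c_{lk}|\leq M$. Since $S_0$ is invertible, the $u_l$ form a basis, so do the $v_l$, and no $c_{l0}$ is zero.

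Hence $K=S_1S_0^{-1}=J+O(\rho)$ has eigenvectors $u_l$ with real eigenvalues $x_l=c_{l1}/c_{l0}$. These satisfy $\sum_lx_l^2={\rm tr}K^2\leq C\rho$. The matrix $K^qS_0=\sum_lx_l^qc_{l0}u_lv_l'$ therefore has norm at most $CM\rho^{q/2}$. It also equals $J^q+O(\rho)$. So $\rho\geq cM^{-2/q}$.
\end{proof}

\begin{lemma}[As many terms as slices]\label{lem:slices}
Let $T$ have $r$ linearly independent slices with span $\Sp$. Let $D=\sum_{l\leq r}P_l\circ w_l$, with $\norm{P_l}_F=1$ and $\norm{w_l}\leq M$. If $\norm{T-D}_F\leq\rho\leq c$, then:
\begin{enumerate}[(i).]
\item $\|\sum_l\mu_lP_l\|_F\geq c\norm{\mu}/M$ for all $\mu\in\mathbb{R}^r$;
\item the orthogonal projections on $\Sp$ and on the span of the $P_l$ differ by at most $C\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $D_{(3)}=W\mathbf P$, where $W$ has columns $w_l$ and $\mathbf P$ has rows ${\rm vec}(P_l)'$. The $r$th singular value of $D_{(3)}$ is at least $c$, because $T_{(3)}$ has rank $r$. Since $\norm{W}\leq\sqrt rM$, the $r$th singular value of $\mathbf P$ is at least $c/M$, which is (i). Also $W$ is invertible, so $\mathbf P$ and $D_{(3)}$ have the same row space. The projection on the row space is a smooth function of a matrix of full row rank, which gives (ii).
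\end{proof}

\end{document}
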